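# A Short Proof of the Pseudo-Lipschitz Convergence Bound for Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Chen and Ji (2024) proved a non-convex convergence bound for FedAvg in which the smoothness of the local objectives is replaced by two constants: the global Lipschitz constant $L_g$ and the heterogeneity-driven pseudo-Lipschitz constant $L_h$. Their proof uses three lemmas and solves two recursions, one for the spread of the local models and one for the motion of their average. We show that neither quantity needs an estimate of its own. The two assumptions define a seminorm on the displacements of the workers. In this seminorm the local gradients grow at most linearly, and a single inequality controls a whole round. The resulting proof takes about a page and uses no earlier result on FedAvg. It gives the full theorem with smaller constants and with no condition linking the learning rates to $L_h$. A few more lines cover partial participation.

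## 1. Introduction

In federated learning, $N$ workers with differentiable objectives $F_i:\mathbb R^d\to\mathbb R$ cooperate to solve

$$\min_x\Big\{f(x):=\frac1N\sum_{i=1}^N F_i(x)\Big\}.$$

In federated averaging (FedAvg), each worker takes $I$ stochastic gradient steps between two communications. Classical bounds multiply the error from these steps by the square of a Lipschitz constant shared by all the $\nabla F_i$. The main theorem of Wang et al. (2024), cited below as [W, Theorem 4.3], is finer. There, the gradient divergence $\zeta^2$ is multiplied only by $L_h^2$, and the noise variance $\sigma^2$ only by $L_g^2/N+L_h^2$. This paper gives a simpler proof of that theorem.

**The usual measure of drift is too coarse.** A standard analysis bounds the mean squared distance from the local models to the last global model. This distance gives equal weight to the motion of the averaged model and to the spread around it. It therefore attaches $L_g^2$ to $\zeta^2$ and loses the factor $1/N$. The proof in [W] avoids these losses by estimating the two parts separately and substituting one estimate into the other.

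**The assumptions supply a better measure.** We measure the displacements of the workers by

$$\Phi=L_g\cdot(\text{size of their mean})+L_h\cdot(\text{their spread around the mean}).$$

The assumptions of [W] say that $\Phi$ bounds the error in the averaged gradient. Since $\Phi$ is a seminorm, it can also be applied term by term to the gradients and the noise that produce the displacements. Doing so bounds the maximum of $\Phi$ over a round by one third of itself plus explicit terms. The standard descent inequality then finishes the proof.

**Contribution of this paper.**

1. We prove [W, Theorem 4.3] from first principles, with one inequality in place of its three lemmas and two recursions.
2. The same argument lowers all the explicit constants and removes $L_h$ from the learning-rate conditions.
3. We deduce the bound for partial participation from the analysis of full participation, under a corrected condition on the global learning rate.

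## 2. Related Work

FedAvg is due to McMahan et al. (2017). Karimireddy et al. (2020) and Yang et al. (2021) analyzed it with separate local and global learning rates, assuming that every $F_i$ is smooth. Our descent step is the standard one from this line of work, and [W] uses it too. Woodworth et al. (2020) used a uniform bound on the gradient divergence to control the spread of the local models for convex objectives. Separate recursions for the averaged model and for the spread are common in the area; see Koloskova et al. (2020). Combining error terms into a weighted Lyapunov function is also a familiar device; see, for example, Huang et al. (2025).

The closest work is [W], which contains the only earlier proof of the theorem that we know. The assumptions and the form of the bound come from that paper. So do the comparisons of local gradients with $\nabla f$ at the averaged model and at the local models, which we use in (A.4) and (A.5). Bounding a variance by the second moment about a convenient centre is elementary, and appears in analyses of local SGD such as that of Luo et al. (2025).

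More recently, Patel et al. (2026) used a self-bounding recursion for convex objectives under second-order heterogeneity. Z. Wang et al. (2026) treated partial participation by revealing the sampled workers after all local runs, as we do in Appendix A.5. Both papers assume smooth local objectives and study different bounds. What we add is the choice of $\Phi$ and the observation that the local updates satisfy a closed inequality in it.

## 3. Preliminaries

Fix a starting point $\bar x^0$, integers $I,R\ge1$, a local learning rate $\gamma>0$ and a global learning rate $\eta>0$. In round $r$, worker $i$ sets $x_i^{r,0}=\bar x^r$ and computes

$$x_i^{r,k+1}=x_i^{r,k}-\gamma\big(\nabla F_i(x_i^{r,k})+\xi_i^{r,k}\big),\qquad 0\le k<I,$$

where $\xi_i^{r,k}$ is the error of its stochastic gradient. The server then sets

$$\bar x^{r+1}=\bar x^r+\frac{\eta}{N}\sum_{i=1}^N\big(x_i^{r,I}-\bar x^r\big).\tag{1}$$

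We suppose that $f^*:=\inf f$ is finite and write $\mathcal F:=f(\bar x^0)-f^*$.

**Assumption 3.1 (Bounded Stochastic Gradient Variance).** Conditionally on everything before step $(r,k)$, the errors $\xi_1^{r,k},\dots,\xi_N^{r,k}$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_i^{r,k}\|^2\le\sigma^2$.

This is the usual model of fresh, independent samples. The independence is also used in [W, Appendix B.7], where the cross terms of the noise are discarded.

**Assumption 3.2 (Bounded Gradient Divergence).** For all $i$ and $x$, $\ \|\nabla F_i(x)-\nabla f(x)\|\le\zeta$.

## 4. Main Results

The next two assumptions take the place of local smoothness in [W]. The theorems of this section are proved in Appendix A.

**Assumption 4.1 (Global Lipschitz Gradient).** For all $x$ and $y$, $\ \|\nabla f(x)-\nabla f(y)\|\le L_g\|x-y\|$.

**Assumption 4.2 (Heterogeneity-driven Pseudo-Lipschitz Condition).** For all $x_1,\dots,x_N$ with mean $\bar x$,

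$$\Big\|\frac1N\sum_{i=1}^N\nabla F_i(x_i)-\nabla f(\bar x)\Big\|^2\le\frac{L_h^2}{N}\sum_{i=1}^N\|x_i-\bar x\|^2 .$$

We denote the error due to local updates by

$$\mathcal E:=\gamma^2\Big(\frac{L_g^2}{N}+L_h^2\Big)(I-1)\sigma^2+\gamma^2L_h^2(I-1)^2\zeta^2 .$$

**Theorem 4.3 (General Non-convex Objective Functions).** *Let Assumptions 3.1, 3.2, 4.1 and 4.2 hold, and let*

$$\gamma\eta IL_g\le\tfrac12,\qquad \gamma(I-1)L_g\le\tfrac16 .\tag{2}$$

*Then*

$$\min_{0\le r<R}\mathbb E\|\nabla f(\bar x^r)\|^2\le\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^r)\|^2\le\frac83\Big(\frac{\mathcal F}{\gamma\eta IR}+\frac{\gamma\eta L_g\sigma^2}{N}\Big)+12\,\mathcal E .\tag{3}$$

**The original theorem follows in full.** [W, Theorem 4.3] asserts this bound on the minimum up to an absolute constant. It assumes the first condition in (2) together with

$$\gamma\le\min\Big\{\frac{1}{2\sqrt{30}\,IL_g},\ \frac{1}{\sqrt{6(L_h^2+L_g^2)}\,I}\Big\}.$$

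Since $2\sqrt{30}>6$, the first entry of this minimum already implies the second condition in (2). The entry involving $L_h$ is not needed. The proof in [W] gives the five terms of the bound the coefficients $4,4,20,24,72$. In (3) they are $\frac83,\frac83,12,12,12$.

Substituting learning rates into (3) recovers the rate of [W, Corollary 4.4].

**Corollary 4.4.** *Under the same assumptions, take $\gamma\eta=\min\big\{\sqrt{\mathcal FN/(RIL_g\sigma^2)},\,1/(2IL_g)\big\}$ and $\gamma=\min\{1/(\sqrt R\,I),\,1/(6IL_g)\}$. Then*

$$\min_{0\le r<R}\mathbb E\|\nabla f(\bar x^r)\|^2=\mathcal O\bigg(\sqrt{\frac{\mathcal FL_g\sigma^2}{RIN}}+\frac{\mathcal FL_g+L_h^2\zeta^2+(L_h^2+L_g^2/N)\sigma^2/I}{R}\bigg).$$

**Analysis for partial participation.** Suppose that in each round the server draws $M$ workers uniformly with replacement, independently of all other randomness. It averages over these $M$ draws in (1). As in [W], a worker drawn several times contributes the same update each time.

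**Theorem 4.5 (Partial Participation).** *Under the hypotheses of Theorem 4.3, this algorithm satisfies (3) with the term*

$$\frac{4\gamma\eta L_g(\sigma^2+I\zeta^2)}{M}$$

*added to the right-hand side.*

For $M\le N$ this has the same order as the bound of [W, Theorem 4.5]. The condition on $\gamma\eta$ differs, for the reason given in Section 5.2.

## 5. Discussions

### 5.1 Where the Terms of the Bound Come From

To interpret (3), freeze the gradients at the starting point $x$ of a round. After $k$ steps, the displacements of the workers are $-\gamma$ times the sum of the three contributions below. The entries are upper bounds in root mean square.

| Contribution | Mean | Spread | $\Phi$ |
|---|---|---|---|
| Common gradient $k\nabla f(x)$ | $k\Vert\nabla f(x)\Vert$ | $0$ | $kL_g\Vert\nabla f(x)\Vert$ |
| Heterogeneity $k(\nabla F_i(x)-\nabla f(x))$ | $0$ | $k\zeta$ | $kL_h\zeta$ |
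| Accumulated noise | $\sigma\sqrt{k/N}$ | $\sigma\sqrt k$ | $\sigma\sqrt k\,(L_g/\sqrt N+L_h)$ |

The decrease of $f$ absorbs the first row. At $k=I-1$, the three terms in the other rows, multiplied by $\gamma$ and squared, are exactly the three terms of $\mathcal E$. Inequality (A.7) shows that letting the gradients move increases the total bound on $\Phi$ by at most a factor $3/2$.

### 5.2 The Global Learning Rate under Partial Participation

[W, Theorem 4.5] is stated for $\gamma\eta IL_g\le M/16$. Condition (2) covers that statement when $M\le8$. For every $M$, it also covers the value of $\gamma\eta$ chosen in [W, Corollary 4.6]. For large $M$, however, the stated range is too wide.

Take $64\le M\le N$ and $F_i(x)=L_gx^2/2$ on $\mathbb R$ with exact gradients, so that $\sigma=\zeta=L_h=0$. Let $t=\gamma L_g=1/(20I)$ and $\eta=2/(1-(1-t)^I)$. Since $1-(1-t)^I\ge It/2$, we have $\gamma\eta IL_g\le4\le M/16$, and the other hypotheses of that theorem hold as well. Each round maps $x$ to $-x$. If $\bar x^0\neq0$, the gradient norm stays at a positive constant, while the stated bound tends to zero as $R\to\infty$. This example does not affect [W, Theorem 4.3].

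## 6. Conclusion

The global Lipschitz and pseudo-Lipschitz assumptions combine into one seminorm on the displacements of the workers. Working in that seminorm reduces the analysis of the local updates to one linear inequality. It yields the main theorem of [W] for a wider range of local learning rates.

## References

Huang, Y., Xu, J., Chen, J., and Johansson, K. H. Beyond Scaffold: A unified spatio-temporal gradient tracking method. arXiv:2512.01732, 2025.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S. U., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, 2020.

Luo, R., Stich, S. U., Horváth, S., and Takáč, M. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. In *AISTATS*, 2025.

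McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Patel, K. K., Islamov, R., Stich, S. U., Lucchi, A., Gorbunov, E., and Wang, L. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[W] Wang, J., Wang, S., Chen, R.-R., and Ji, M. A new theoretical perspective on data heterogeneity in federated optimization. In *ICML*, PMLR 235:51650–51700, 2024. arXiv:2407.15567.

Wang, Z., Huang, K., Johansson, K. H., and Pu, S. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

Woodworth, B., Patel, K. K., and Srebro, N. Minibatch vs local SGD for heterogeneous distributed learning. In *NeurIPS*, 2020.

Yang, H., Fang, M., and Liu, J. Achieving linear speedup with partial worker participation in non-IID federated learning. In *ICLR*, 2021.

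## Appendix A. Proofs

### A.1 Technical Novelty

The proof in [W] has four stages.

1. Its Lemma B.1 bounds the deviation of the local gradients from their mean.
2. Its Lemma B.2 derives a recursion for the spread of the local models and solves it by summing over the round.
3. Its Lemma B.3 derives a second recursion, for the averaged model, using Young's inequality with a weight that depends on $I$. It then unrolls this recursion.
4. Its Appendix B.7 substitutes the two solutions, one after the other, into the descent inequality.

Our proof of Theorem 4.3 solves for neither the spread nor the averaged model. The growth bound (A.6) has the same seminorm on both sides, so the only unknown is one number, which (A.7) bounds. Nothing is unrolled, and the descent step has a single gradient error to control. The growth rate in (A.6) is $2L_g$, which is why $L_h$ is absent from (2).

### A.2 Notation and a Lemma

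Assumptions 3.2 and 4.1 make each $\nabla F_i$ grow at most linearly. By induction, all iterates have finite second moments, so every expectation below is finite.

Fix a round $r$ and condition on the earlier rounds. Then $x:=\bar x^r$ and $v:=\nabla f(x)$ are deterministic. For a random tuple $u=(u_1,\dots,u_N)$ of vectors, put

$$\bar u:=\frac1N\sum_i u_i,\qquad \|u\|_2:=\Big(\frac1N\sum_i\mathbb E\|u_i\|^2\Big)^{1/2}.$$

We identify a single random vector $c$ with the tuple $(c,\dots,c)$. Define the seminorms

$$s(u):=\|u-\bar u\|_2,\qquad \Phi(u):=L_g\|\bar u\|_2+L_h\,s(u).$$

Since $\|u-c\|_2^2=s(u)^2+\|\bar u-c\|_2^2$, we have

$$s(u)\le\|u-c\|_2\quad\text{for every random vector }c.\tag{A.1}$$

The displacements, gradients and accumulated noise in the round are the tuples with entries

$$u_i^k:=x_i^{r,k}-x,\qquad p_i^k:=\nabla F_i(x+u_i^k),\qquad w_i^k:=\sum_{m<k}\xi_i^{r,m}.$$

In this notation the local updates read

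$$u^k=-\gamma\sum_{m<k}p^m-\gamma w^k,\qquad 0\le k\le I.\tag{A.2}$$

By Assumption 3.1, the errors $\xi_i^{r,m}$ are centred and pairwise orthogonal in $L^2$. Hence

$$\mathbb E\,\bar w^k=0,\qquad\|\bar w^k\|_2\le\sigma\sqrt{k/N},\qquad s(w^k)\le\|w^k\|_2\le\sigma\sqrt k .\tag{A.3}$$

**Lemma A.1 (Error of the Averaged Gradient).** *If $\gamma(I-1)L_g\le\frac16$, then $\|\bar p^k-v\|_2^2\le\frac14\|v\|^2+9\mathcal E$ for $0\le k<I$.*

### A.3 Proof of Lemma A.1

Let $c=\nabla f(x+\bar u^k)$. Assumptions 4.2 and 4.1 give

$$\|\bar p^k-v\|_2\le\|\bar p^k-c\|_2+\|c-v\|_2\le L_h\,s(u^k)+L_g\|\bar u^k\|_2=\Phi(u^k).\tag{A.4}$$

Assumptions 3.2 and 4.1 give $\|p_i^k-c\|\le\zeta+L_g\|u_i^k-\bar u^k\|$. By (A.1),

$$s(p^k)\le\zeta+L_g\,s(u^k).\tag{A.5}$$

Combining these two bounds and using $L_h\,s(u^k)\le\Phi(u^k)$, we obtain

$$\Phi(p^k)=L_g\|\bar p^k\|_2+L_h\,s(p^k)\le L_g\|v\|+L_h\zeta+2L_g\,\Phi(u^k).\tag{A.6}$$

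Let $J=I-1$ and $U=\max_{0\le k\le J}\Phi(u^k)$. Apply $\Phi$ to (A.2). The triangle inequality, (A.6) and (A.3) yield

$$U\le\gamma J\big(L_g\|v\|+L_h\zeta+2L_gU\big)+\gamma\sigma\sqrt J\Big(\frac{L_g}{\sqrt N}+L_h\Big).\tag{A.7}$$

Since $\gamma JL_g\le\frac16$, the coefficient of $U$ on the right is at most $\frac13$. Therefore

$$U\le\frac14\|v\|+\frac32\gamma JL_h\zeta+\frac32\gamma\sigma L_g\sqrt{J/N}+\frac32\gamma\sigma L_h\sqrt J .$$

The square of a sum of four numbers is at most four times the sum of their squares, so $U^2\le\frac14\|v\|^2+9\mathcal E$. The lemma now follows from (A.4). ∎

### A.4 Proof of Theorem 4.3

Let $h=\gamma\eta I$ and $a=\frac1I\sum_{k<I}\bar p^k$. By Lemma A.1 and convexity, $\|a-v\|_2^2\le\frac14\|v\|^2+9\mathcal E$. By (1) and (A.2), the next global model is

$$y:=x+\eta\bar u^I=x-ha-\gamma\eta\,\bar w^I .$$

Assumption 4.1 implies $f(y)\le f(x)+\langle v,y-x\rangle+\frac{L_g}{2}\|y-x\|^2$. Also, $\|y-x\|^2\le2h^2\|a\|^2+2\gamma^2\eta^2\|\bar w^I\|^2$. Using (A.3) and $hL_g\le\frac12$, we get

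$$
\begin{aligned}
\mathbb Ef(y)-f(x)&\le-h\,\mathbb E\langle v,a\rangle+\frac h2\|a\|_2^2+h\,\frac{\gamma\eta L_g\sigma^2}{N}\\
&=\frac h2\big(\|a-v\|_2^2-\|v\|^2\big)+h\,\frac{\gamma\eta L_g\sigma^2}{N}\\
&\le-\frac{3h}{8}\|v\|^2+h\Big(\frac92\,\mathcal E+\frac{\gamma\eta L_g\sigma^2}{N}\Big).
\end{aligned}
\tag{A.8}
$$

Take full expectations and sum over $r=0,\dots,R-1$. The left-hand sides add up to $\mathbb Ef(\bar x^R)-f(\bar x^0)\ge-\mathcal F$. Rearranging and dividing by $3hR/8$ gives (3). ∎

### A.5 Proof of Theorem 4.5

For the analysis, let all $N$ workers run the round, and draw the $M$ indices afterwards. This does not change the law of the iterates. Given the local runs, $\bar x^{r+1}$ has mean $y=x+\eta\bar u^I$ and variance $\frac{\eta^2}{MN}\sum_i\|u_i^I-\bar u^I\|^2$. The smoothness inequality at $y$ therefore gives

$$\mathbb Ef(\bar x^{r+1})\le\mathbb Ef(y)+\frac{L_g\eta^2}{2M}\,s(u^I)^2 .\tag{A.9}$$

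Let $S=\max_{0\le k\le I}s(u^k)$. Apply $s$ to (A.2), and use (A.5), (A.3) and $s(u^0)=0$:

$$S\le\gamma\big(I\zeta+\sigma\sqrt I\big)+\gamma(I-1)L_g\,S .$$

By (2), $S\le\frac65\gamma(I\zeta+\sigma\sqrt I)$, and hence $S^2\le3\gamma^2I(\sigma^2+I\zeta^2)$. The last term of (A.9) is thus at most $\frac{3h}{2}\cdot\gamma\eta L_g(\sigma^2+I\zeta^2)/M$. Bound $\mathbb Ef(y)$ by (A.8), sum over the rounds and divide by $3hR/8$ as before. This gives (3) with the additional term $4\gamma\eta L_g(\sigma^2+I\zeta^2)/M$. ∎
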